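# Isoperimetric limits of penalized supervised clustering and feature selection over a graph

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In this article, we study how far the local-minimizer theory of Shen, Huang & Pan (2012) can be improved in its dependence on the graph. In Gaussian regression with $s$ informative predictors forming connected groups, a well-separated oracle estimator is locally optimal only if the slope of the fusion penalty reaches a random threshold. Let $a_j$ be the largest ratio of $|A|^{1/2}$ to the number of boundary edges of $A$, among sets $A$ of size about $2^j$ occupying at most half of a group. For every graph, and every design with bounded within-group eigenvalues, we bound the expected threshold by a constant multiple of $\sigma n^{-1/2}\Psi$, where $\Psi=\sum_ja_j+\max_ja_j\{\log(es/2^j)\}^{1/2}$. Under an orthonormal design, a graph of maximum degree at most four attains this order for each prescribed regular profile. Bounds based on flows that are linear in the noise cannot give this result. Under a restricted eigenvalue condition, we deduce a signal level above which the oracle estimator is the only sparse local solution, and we show by orthonormal examples that its order cannot be reduced.

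*Some key words*: Gaussian process; Isoperimetric profile; Local minimizer; Lower bound; Nonconvex minimization.

## 1. INTRODUCTION

A fusion penalty holds a group of regression coefficients together through the edges of a graph. Noise can pull away any subset of the group, and only the edges leaving that subset resist. A weak penalty therefore lets true groups break, while a strong one creates local solutions that merge distinct groups. The smallest adequate penalty is a maximum over exponentially many subsets, and it limits the resolution of the method.

Shen et al. (2012) propose a truncated $L_1$ criterion for simultaneous supervised clustering and feature selection, and raise the question of how the graph affects it; see also Zhu et al. (2013). Their Theorem 3 measures a group by the largest ratio of the size of a subset to its squared number of boundary edges. This ratio includes subsets that omit a single node. For a group of $q$ standardized predictors with bounded degree, their bound thus asks for a penalty slope of order at least $\sigma(q/n)^{1/2}$, however well connected the group is.

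Other bounds on the maximum are available. Hütter & Rigollet (2016) use the pseudoinverse of the incidence matrix, which works well on lattices and expanders but can lose a power of $q$. The oblivious routing of Räcke (2008) bounds the expected maximum by a multiple of $(\log q)^{3/2}$ times the largest standard deviation of its terms. Sharp results for the analogous lattice problem rely on Euclidean geometry: see Chalker (1983) and Fisher et al. (1984) for dimensions above two, and Leighton & Shor (1989) and Ding & Wirth (2023) for the planar order $(\log q)^{3/4}$. Fan & Guan (2018) and Yu et al. (2022) treat general graphs, but for $L_0$ denoising by graph cuts, where this threshold does not arise.

Our objective is to find the best bound that follows from the isoperimetric profile of the groups. It has two terms. One adds the contributions of all scales, with no logarithmic factor. The other pays for the location of a subset, at one scale only. Theorem 1 proves the bound for every graph, and Theorem 2 attains it for every regular profile. Theorems 3 and 4 turn it into a sufficient signal level for the criterion and a matching lower bound. Sharpness refers to the worst graph with a given profile under an orthonormal design. Individual graphs, such as the planar lattice, can do better.

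The main proof observes the maximizing subset through Gaussian channels of increasing precision. This device comes from stochastic localization (Eldan, 2013) and information-theoretic chaining (Asadi et al., 2018); see Zadik (2026) for the relation between Gaussian suprema and Bayes risk. The new step shows that, once its small protrusions are removed, the subset has little boundary in regions of low posterior probability.

## 2. METHOD AND FUSION THRESHOLD

### 2.1. Method

Let $Y=X\beta^0+\epsilon$, where $X$ is a fixed $n\times p$ matrix and $\epsilon\sim N(0,\sigma^2I)$. The predictors are the nodes of a graph with edge set $\mathcal E$ and maximum degree $\Delta$. The vector $\beta^0$ vanishes on $\mathcal G_0$ and takes distinct nonzero values on groups $\mathcal G_1,\ldots,\mathcal G_K$, which contain $s$ nodes in total. Throughout, each nonzero group induces a connected subgraph, and at least one has two or more nodes. Let $\gamma_{\min}$ be the smallest nonzero value among the $|\beta_j^0|$ and the $|\beta^0_j-\beta^0_{j'}|$ with $(j,j')\in\mathcal E$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

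The penalized criterion of Shen et al. (2012) is

$$S(\beta)=\frac1{2n}\|Y-X\beta\|^2+\theta_1\sum_j\min(|\beta_j|,\tau)+\theta_2\sum_{(j,j')\in\mathcal E}\min(|\beta_j-\beta_{j'}|,\tau),\tag{1}$$

where $\tau>0$, each edge is counted once, and the slopes $\theta_1,\theta_2\ge0$ are their $\lambda_1/\tau$ and $\lambda_2/\tau$. We call the coordinates $\beta_j$ and the edge differences $\beta_j-\beta_{j'}$ contrasts.

Their difference convex iteration minimizes a convex majorant of $S$. In it, $\min(|u|,\tau)$ is replaced by $|u|$ if the current contrast is below $\tau$ in absolute value, and by $\tau$ otherwise. Call $\beta$ a *local solution* if it minimizes its own majorant, that is, if

$$n^{-1}\{X^\top(Y-X\beta)\}_j=\theta_1b_j+\theta_2\sum_{j'\sim j}b_{jj'}\qquad(j=1,\ldots,p).\tag{2}$$

Here $b_{jj'}=-b_{j'j}$, and the multiplier $b$ of a contrast $u$ lies in $[-1,1]$ if $u=0$, equals $\mathrm{sign}(u)$ if $0<|u|<\tau$, and is zero otherwise. Every local minimizer of (1) is a local solution. The iteration, with exact minimization, reaches a local solution in finitely many steps, since there are finitely many majorants and $S$ decreases strictly until then.

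### 2.2. The fusion threshold

Let $\mathcal L$ be the space of vectors that vanish on $\mathcal G_0$ and are constant on each group. The oracle estimator $\hat\beta^{\rm ol}$ is the least squares estimator over $\mathcal L$, assumed unique. With $P$ the projection onto $X\mathcal L$, put

$$\xi=n^{-1}X^\top(Y-X\hat\beta^{\rm ol})=n^{-1}X^\top(I-P)\epsilon,\qquad \xi(A)=\sum_{j\in A}\xi_j .$$

For $A\subset\mathcal G_k$, let $\partial A$ be the set of edges between $A$ and $\mathcal G_k\setminus A$. The *fusion threshold* is

$$T=\max_{1\le k\le K}\ \max_{A\subset\mathcal G_k,\ 0<|A|\le|\mathcal G_k|/2}\frac{|\xi(A)|}{|\partial A|}.\tag{3}$$

Since $\xi(\mathcal G_k)=0$ for $k\ge1$, allowing all nonempty proper subsets gives the same value.

LEMMA 1. *Suppose that every contrast that is nonzero for $\beta^0$ exceeds $\tau$ in absolute value for $\hat\beta^{\rm ol}$. If $\hat\beta^{\rm ol}$ is a local solution, then $\theta_2\ge T$. If $\theta_2\ge T$ and $\theta_1\ge\max_{j\in\mathcal G_0}|\xi_j|$, then $\hat\beta^{\rm ol}$ is a local minimizer.*

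For $j\ge0$, let $a_j$ be the maximum of $|A|^{1/2}/|\partial A|$ over the sets in (3) with $2^j\le|A|<2^{j+1}$, and let $a_j=0$ if there is none. We call $(a_j)$ the isoperimetric profile. Put $a_{\max}=\max_ja_j$ and

$$\Psi=\sum_ja_j+\max_{j:\,2^j\le s}a_j\{\log(es/2^j)\}^{1/2}.\tag{4}$$

Let $\kappa$ be the largest eigenvalue of any of the matrices $n^{-1}X_{\mathcal G_k}^\top(I-P)X_{\mathcal G_k}$ $(k=1,\ldots,K)$.

THEOREM 1 (Fusion threshold). *There is an absolute constant $C_0$ such that, for every graph, design and grouping as above,*

$$E(T)\le C_0\,\sigma(\kappa/n)^{1/2}\Psi .$$

*Moreover, $\mathrm{pr}\{T>\sigma(\kappa/n)^{1/2}(C_0\Psi+ua_{\max})\}\le\exp(-u^2/2)$ for every $u>0$.*

No restriction is placed on the degrees or on $p/n$. An orthonormal design has $\kappa=1$. Standardized predictors with a common correlation $\rho$ within each group have $\kappa\le1-\rho$, because $I-P$ annihilates the group sums.

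## 3. EXAMPLES

### 3.1. Set-up

Call $I_0,\ldots,I_J$, with $J\ge1$, a *regular sequence* if $I_0=1$ and $I_{j+1}\in\{I_j,2I_j\}$. Any nondecreasing function $I$ with $I(1)=1$ and $I(x)/x$ nonincreasing agrees with such a sequence at $x=2^j$, within a factor of two. The corresponding *regular profile* is $a_j^*=2^{j/2}/I_j$.

We build multigraphs $G_j$, each with a source and a sink. Let $G_0$ be one edge. Form $G_{j+1}$ from two copies of $G_j$, joined in series if $I_{j+1}=I_j$ and in parallel otherwise. Then $G_j$ has $2^j$ edges. Its terminals have degree $I_j$ and are joined by $I_j$ edge-disjoint paths. Alternating steps give the diamond graphs, whose isoperimetry is studied by Baudier et al. (2023).

To bound the degrees, we use expanders. There is an $h\in(0,1]$ such that, for every power of two $d$, some connected graph on $d$ nodes with degrees at most three has at least $h|B|$ edges leaving each set $B$ of at most $d/2$ nodes. For large $d$ this holds for a random cubic graph with positive probability (Bollobás, 1988), and paths serve for the remaining $d$.

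Replace each vertex of $G_J$ of degree $d$ by such a graph, called its cloud, and attach each incident edge to its own node of the cloud. The result is a simple connected graph $\mathcal H$ with $q=2^{J+1}$ nodes and degrees at most four. Its nodes are the ends of the edges of $G_J$.

### 3.2. Sharpness

THEOREM 2 (Every regular profile). *For any regular sequence, let $\mathcal H$ form the only nonzero group, and let $X^\top X=nI$. Then $ca_j^*\le a_j\le Ca_j^*$ $(j=0,\ldots,J)$, and*

$$c\,\sigma n^{-1/2}\Psi\le E(T)\le C\sigma n^{-1/2}\Psi .$$

*Example* 1. Suppose that $|\partial A|\ge\eta|A|^{1-1/d}$ for all sets in (3), with fixed $\eta>0$ and $d\ge1$. Then $\Psi$ is at most of order

$$s^{1/d-1/2}\quad(d<2),\qquad\log s\quad(d=2),\qquad(\log s)^{1/2}\quad(d>2).$$

By Theorem 2, each order is attained by the threshold. For $d>2$, holding the groups together costs no more than controlling single nodes, with no lattice structure required. For $d=2$, the worst exponent is $1$, compared with $3/4$ on the planar lattice.

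*Example* 2. Suppose that only $\zeta=a_{\max}^2$ is known. Since $a_j\le\min\{\zeta^{1/2},2^{(j+1)/2}\}$,

$$\Psi\le C\zeta^{1/2}\log\{es/\max(\zeta,1)\}.$$

Taking $j_0$ series steps and then alternating parallel and series steps attains this order with $\zeta$ of order $2^{j_0}$, for every $0\le j_0\le J$. The case $j_0=J$ is a chain, where no logarithm appears.

### 3.3. Comparison with linear certificates

Consider one group of $q$ nodes under an orthonormal design, in units with $\sigma n^{-1/2}=1$. On this group $\xi=z-\bar z1$, with $z$ standard normal. Let $D$ be the edge–node incidence matrix. A *linear certificate* is a matrix $Q$ with $D^\top Qz=z-\bar z1$ for all $z$. Summing over a set shows that $T\le\|Qz\|_\infty$. The pseudoinverse, electrical flows with arbitrary conductances, and oblivious routings all give linear certificates.

*Example* 3. Take two cliques of $k^3$ nodes, $k\ge2$, and one node in each. Join these two nodes by an edge and by $k$ internally disjoint paths of length $k$. A cut with at most $k$ edges has its smaller side within the paths, so $a_{\max}^2\le Ck$ and $\Psi\le Ck^{1/2}\log k$. A unit current between the two nodes creates a potential difference of $1/2$ between the cliques. The pseudoinverse flow on the direct edge therefore has variance at least $k^3/8$, so its bound exceeds that of Theorem 1 by a factor of at least $ck/\log k$.

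No choice of linear certificate recovers Theorem 1 in general.

PROPOSITION 1. *For all large $J$, there is a regular sequence for which $\Psi\le C(\log q)^{1/2}$ on $\mathcal H$, while every linear certificate satisfies $E\|Qz\|_\infty\ge c(\log q)^{3/4}$.*

## 4. THEORY

We now apply the threshold to reconstruction of the oracle estimator. Fix a set $\mathcal B\supset\mathcal L$ of candidate vectors, and suppose that for some $c_0\in(0,1]$,

$$n^{-1}\|X(\beta-\beta')\|^2\ge c_0\|\beta-\beta'\|^2\qquad(\beta\in\mathcal B,\ \beta'\in\mathcal L).\tag{5}$$

If $\mathcal B$ consists of the vectors with at most $s^*\ge s$ nonzero entries, then (5) is a sparse eigenvalue condition and permits $p>n$.

THEOREM 3 (Local solutions). *Assume (5), and that each column of $X$ has squared norm at most $n$. For $\delta\in(0,1)$, let*

$$\theta_1=4\sigma\{n^{-1}\log(p/\delta)\}^{1/2},\qquad\theta_2=\sigma(\kappa/n)^{1/2}\big[C_0\Psi+a_{\max}\{2\log(1/\delta)\}^{1/2}\big].$$

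*If $(\theta_1+2\Delta\theta_2)/c_0<\tau\le\gamma_{\min}/3$, then with probability at least $1-2\delta$, the oracle estimator is a local minimizer of (1) and is the only local solution in $\mathcal B$.*

The passage from Theorem 1 to uniqueness follows the usual argument for concave penalties (Zhang & Zhang, 2012; Loh & Wainwright, 2015). When (5) holds with $\mathcal B=\mathbb R^p$, the iteration returns $\hat\beta^{\rm ol}$ from any starting point on this event. For smaller $\mathcal B$, it does so whenever its output lies in $\mathcal B$.

For fixed $\delta$, $c_0$ and $\kappa$, suitable tuning exists once $\gamma_{\min}$ exceeds a constant multiple of

$$\sigma n^{-1/2}\{(\log p)^{1/2}+\Delta\Psi\}.\tag{6}$$

The next result shows that this order cannot be reduced, even by tuning that depends on the data. Let $\Psi^*$ denote (4) evaluated at $(a_j^*)$ with $s=q$.

THEOREM 4 (Lower bound). *For each $\delta\in(0,1)$ there are $c_\delta>0$ and $J_\delta$ with the following property. Take any regular sequence with $J\ge J_\delta$, integers $4\le\Delta\le q$ and $p\ge6q$, and a design with $X^\top X=nI$. There is a graph on $p$ nodes with maximum degree $\Delta$, and a grouping into connected sets with $c\Psi^*\le\Psi\le C\Psi^*$, such that the following holds. For every positive $\gamma$ at most $c_\delta$ times (6), some $\beta^0$ with this grouping has $\gamma_{\min}=\gamma$, and with probability at least $1-\delta$, simultaneously for all $(\theta_1,\theta_2,\tau)$:*

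*(A) the iteration started at zero ends with an incorrect grouping;*

*(B) if some local solution has the true grouping, then another has an incorrect grouping, with no more nonzero entries and no more groups.*

Under an orthonormal design, thresholding the least squares contrasts at $\gamma_{\min}/2$ recovers the grouping once $\gamma_{\min}\ge C\sigma\{n^{-1}\log(p/\delta)\}^{1/2}$, with probability at least $1-\delta$. The term $\Delta\Psi$ is thus a cost of relying on local solutions of (1), and is not a lower bound for all estimators. We make no claim that the dependence on $c_0$ or $\kappa$ is optimal.

## APPENDIX

### A.1. Proof of Lemma 1

Summing (2) over $A\subset\mathcal G_k$, $k\ge1$, gives $|\xi(A)|\le\theta_2|\partial A|$, which is the first assertion.

For any $w\in\mathbb R^p$ and $k\ge1$, the identity $\xi(\mathcal G_k)=0$ gives
$\sum_{j\in\mathcal G_k}\xi_jw_j=\int\xi(\{j\in\mathcal G_k:w_j>x\})\,dx$.
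Hence the two inequalities on $\theta_1$ and $\theta_2$ imply

$$\xi^\top w\le\theta_1\sum_{j\in\mathcal G_0}|w_j|+\theta_2\sum_{(j,j')\in\mathcal E:\ \beta_j^0=\beta_{j'}^0}|w_j-w_{j'}|.\tag{A1}$$

For small $w$, the right side is the increase in the penalty on moving from $\hat\beta^{\rm ol}$ to $\hat\beta^{\rm ol}+w$. The least squares term decreases by at most $\xi^\top w$. ∎

### A.2. Approximating a random set by large cells

In §§A.2 and A.3, $V$ is one nonzero group with its induced edges, and $q=|V|$. For a power of two $m$ with $2\le m\le q/2$, put

$$\Theta(m)=m^{1/4}\max_{A\subset V,\ 0<|A|<m}|A|^{3/4}/|\partial A| .$$

Then $m^{-1/2}\Theta(m)\le\max_{j:\,2^{j+1}\le m}a_j(2^{j+1}/m)^{1/4}$. With $m$ ranging over these powers of two, we obtain

$$\Theta(2m)\ge2^{1/4}\Theta(m),\qquad\sum_m\frac{\Theta(m)}{m^{1/2}}\le7\Psi,\qquad\Theta(m)\Big\{\frac{\log(eq/m)}m\Big\}^{1/2}\le\Psi.\tag{A2}$$

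The next lemma uses ball growing (Leighton & Rao, 1999) and the filtering of centres (Lin & Vitter, 1992).

LEMMA A1. *Let $\Gamma$ be a random subset of a fixed set $U\subset V$. There is a nonrandom partition of $U$ into a possibly empty set $V_0$ and cells $V_1,V_2,\ldots$, each with at least $m$ nodes, such that*

$$\mathrm{err}(\Gamma)=|\Gamma\cap V_0|+\sum_{i\ge1}\min(|V_i\cap\Gamma|,|V_i\setminus\Gamma|)$$

*satisfies $E\{\mathrm{err}(\Gamma)\}\le2^{13}\Theta(m)E|\partial\Gamma|$.*

*Proof.* Add a point $o$ that never belongs to $\Gamma$. Let $d(u,v)$ be the probability that exactly one of $u,v$ belongs to $\Gamma$; this is a pseudometric. Write $N(u,x)=\{v\in V:d(u,v)\le x\}$. Define a measure by $\nu(u)=\sum_{v\sim u}d(u,v)$, so that $\nu(V)=2E|\partial\Gamma|$. Let $r_u$ be the least $x\ge0$ with $|N(u,x)|\ge m$. Then $|r_u-r_v|\le d(u,v)$.

Fix $u$ with $r_u>0$, and put $x_i=|N(u,4^{-i}r_u)|/m$. We have $x_1<1$ and $x_i\ge1/m$. There is therefore a first $i\ge1$ with $x_{i+1}\ge256^{-i}$, and for it $x_i\le256^{1-i}$. Set $\rho_u=4^{-i}r_u/2$.

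An edge $(v,v')$ belongs to $\partial N(u,x)$ for an interval of $x$ of length at most $d(v,v')$. Balls about $u$ of radius below $r_u$ have fewer than $m$ nodes. Thus

$$\nu\{N(u,\rho_u)\}\ge\int_{\rho_u/2}^{\rho_u}|\partial N(u,x)|\,dx\ge\frac{4^{-i-1}r_u\,m\,x_{i+1}^{3/4}}{\Theta(m)}\ge\frac{r_u|N(u,2\rho_u)|}{1024\,\Theta(m)}.$$

Select disjoint balls $N(v,\rho_v)$ greedily, in decreasing order of radius. Each $u$ with $r_u>0$ lies in $N(v,2\rho_v)$ for some selected $v$, and then $r_u\le2r_v$. Summing over the selected balls gives

$$\sum_ur_u\le2048\,\Theta(m)\nu(V)=2^{12}\Theta(m)E|\partial\Gamma| .$$

Now declare $o$ a centre. Scan $U$ in increasing order of $r_u$, declaring $u$ a centre if its distance from every previous centre exceeds $2r_u$. Assign each node of $U$ to a nearest centre, and let $V_0$ be the set assigned to $o$.

Each $u\in U$ is within $2r_u$ of its centre. A centre $v\ne o$ is more than $2r_v$ from every other centre. Since nodes outside $U$ are at distance zero from $o$, the ball $N(v,r_v)$ lies in $U$ and is assigned entirely to $v$. Each cell therefore has at least $m$ nodes.

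Finally, $\mathrm{err}(\Gamma)$ is at most the number of nodes that $\Gamma$ separates from their centres. Its expectation is at most $2\sum_ur_u$. ∎

### A.3. The Gaussian maximum over sets with a small boundary

LEMMA A2. *Let $z$ be standard normal on $V$, and let $\mathcal A$ be a nonempty family of nonempty sets with $|A|\le q/2$ and $|\partial A|\le b$. Then $E\max_{A\in\mathcal A}z(A)\le Cb\Psi$.*

*Proof.* Let $A$ be the maximizing set and $v$ the largest size of a member of $\mathcal A$. Then $v^{1/2}\le ba_{\max}\le b\Psi$.

*Step* 1: *reduction to classification risks.* Let $t_0\in[2^{14}/v,2^{15}/v)$ be an integer power of two, and put $t_i=2^it_0$. Introduce observations $y_i=t_i^{1/2}1_A+w_i$ $(i\ge0)$, where the $w_i$ are standard normal vectors, independent of each other and of $z$. Let $\mathcal F_i$ be generated by $y_0,\ldots,y_{i-1}$, and put

$$f^{(i)}=E(1_A\mid\mathcal F_i),\qquad M_i=E\sum_u\min(f^{(i)}_u,1-f^{(i)}_u).$$

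Thus $M_i$ is the least expected number of errors in guessing the membership of all nodes from $\mathcal F_i$. We have $M_0\le v$ and $E\|f^{(i+1)}-f^{(i)}\|^2\le E\|1_A-f^{(i)}\|^2\le M_i$.

Comparison with $N(t_i^{1/2}f^{(i)},I)$ shows that the conditional mutual information between $z$ and $y_i$ given $\mathcal F_i$ is at most $t_iM_i/2$. The relative entropy of a distribution from $N(0,I)$ is at least half the squared norm of its mean. The chain rule therefore gives $E\|E(z\mid\mathcal F_{i+1})\|^2\le\sum_{k\le i}t_kM_k$.

Since $f^{(0)}$ is nonrandom and $f^{(i)}\to1_A$ in mean square,

$$E\{z(A)\}=\sum_iE\{z^\top(f^{(i+1)}-f^{(i)})\}\le\sum_i\Big(M_i\sum_{k\le i}t_kM_k\Big)^{1/2}\le3\sum_it_i^{1/2}M_i.\tag{A3}$$

The last inequality uses $2(xy)^{1/2}\le t_i^{1/2}x+t_i^{-1/2}y$ and a geometric sum.

*Step* 2: *removing small protrusions.* We use a one-sided form of the $L_1$ total variation problem of Chan & Esedoglu (2005). Put

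$$g(\mu)=\min_{B\subset A}(|\partial B|+\mu|A\setminus B|),\qquad\mu_m=2^{-18}/\Theta(m).$$

Let $B_m$ be a minimizer at $\mu_m$, chosen as a function of $A$. The function $g$ is nondecreasing with values in $[0,b]$, and

$$g(\mu_m)-g(2^{-1/4}\mu_m)\ge(1-2^{-1/4})\mu_m|A\setminus B_m| .$$

By (A2), the intervals $(2^{-1/4}\mu_m,\mu_m)$ are disjoint. Define $B'_m\subset V\setminus A$ in the same way, and put $e_m=E|A\setminus B_m|+E|(V\setminus A)\setminus B'_m|$. Summation gives

$$\sum_me_m/\Theta(m)\le Cb.\tag{A4}$$

For any $U\subset V$, let $x$ count the edges from $B_m\cap U$ to $V\setminus B_m$, and let $x'$ count those from $B_m\cap U$ to $B_m\setminus U$. Comparing $B_m$ with $B_m\setminus U$ gives $x\le x'+\mu_m|B_m\cap U|$. Hence

$$|\partial(B_m\cap U)|\le2\,|\{\text{edges of }\partial U\text{ with both ends in }A\}|+\mu_m|A\cap U|.\tag{A5}$$

*Step* 3: *layers of posterior probability.* Fix $i$, and write $t=t_i$ and $f=f^{(i)}$. Draw $\omega$ uniformly from $[1/3,2/3]$, independently of everything else. For $\ell=1,2,4,\ldots$ with $\ell\le3\log(qt)$, define

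$$U_\ell=\{u:\omega\ell\le\log(1/f_u)<2\omega\ell\},\qquad m=256\ell/t .$$

Each $m$ is an integer power of two, and $m\le q/2$ because $qt\ge2^{15}$. A node with $f_u\le1/2$ that lies in no layer has $f_u\le1/(qt)$.

An edge $(u,u')$ belongs to $\partial U_\ell$ only if $\omega\ell$ or $2\omega\ell$ lies between $\log(1/f_u)$ and $\log(1/f_{u'})$. Given $\mathcal F_i$, this has probability at most $5|\log(f_u/f_{u'})|/\ell$. Independently, both ends belong to $A$ with probability at most $\min(f_u,f_{u'})$. Edges for which this minimum is zero contribute nothing, and for the others

$$\min(f_u,f_{u'})\,|\log(f_u/f_{u'})|\le|f_u-f_{u'}|\le\mathrm{pr}\{(u,u')\in\partial A\mid\mathcal F_i\}.$$

Write $F_\ell=E|A\cap U_\ell|=E\sum_{u\in U_\ell}f_u$. When $m\ge2$, (A5) now yields

$$E|\partial(B_m\cap U_\ell)|\le10b/\ell+\mu_mF_\ell.\tag{A6}$$

*Step* 4: *a rule based on the next observation.* If $m\ge2$, apply Lemma A1 to the conditional law of $\Gamma=B_m\cap U_\ell$ given $(\mathcal F_i,\omega)$. Guess that the nodes of $V_0$ are outside $A$. Guess that a whole cell is inside $A$ if the average of $t^{-1/2}y_i$ over it exceeds $1/2$, and outside otherwise.

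If the minority label occupies at least a quarter of a cell, the number of errors there is at most four times the minority count. Otherwise the rule selects the majority label, except with probability at most $\exp(-tm/32)=\exp(-8\ell)$.

On $U_\ell$ we have $f_u\ge e^{-2\ell}$, so $e^{-8\ell}E|U_\ell|\le e^{-6}F_\ell$. Also $\mathrm{err}(A\cap U_\ell)\le\mathrm{err}(\Gamma)+|A\setminus B_m|$. By Lemma A1 and (A6), the expected number of errors on $U_\ell$ is at most

$$Cb\,\Theta(m)/\ell+4E|A\setminus B_m|+(1/8+e^{-6})F_\ell .$$

If $m\le1$, use single nodes as cells. The expected number of errors is then at most $e^{-6}F_\ell$.

Use these guesses for the nodes with $f_u\le1/2$. Declare any such node in no layer to be outside $A$, which adds at most $1/t$ expected errors. For nodes with $f_u>1/2$, apply the same construction to $V\setminus A$ and $1-f$.

Across the two constructions, a node contributes to the quantities $F_\ell$ at most

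$$f_u1(f_u\le e^{-1/3})+(1-f_u)1(1-f_u\le e^{-1/3})\le3.6\min(f_u,1-f_u).$$

Since $3.6(1/8+e^{-6})<1/2$, and randomization cannot improve on the Bayes rule,

$$M_{i+1}\le\frac{M_i}2+R_i,\qquad R_i=\frac2{t_i}+C\sum_{\ell:\,m\ge2}\Big\{\frac{b\,\Theta(m)}\ell+e_m\Big\}.\tag{A7}$$

*Step* 5: *summation.* Multiply (A7) by $t_{i+1}^{1/2}$, take partial sums and use $2^{-1/2}<1$. This gives

$$\sum_it_i^{1/2}M_i\le Ct_0^{1/2}v+C\sum_it_i^{1/2}R_i .$$

The first term and the terms $2/t_i$ contribute at most $Cv^{1/2}\le Cb\Psi$.

In the rest, change indices from $(i,\ell)$ to $(m,\ell)$, so that $t_i^{1/2}=16(\ell/m)^{1/2}$. The restriction $\ell\le3\log(256\ell q/m)$ implies $\ell\le C\log(eq/m)$. Both sums over $\ell$ are geometric, so the remaining contribution is at most

$$Cb\sum_m\frac{\Theta(m)}{m^{1/2}}+C\sum_m\Big\{\frac{\log(eq/m)}m\Big\}^{1/2}e_m\le Cb\Psi,$$

by (A2) and (A4). The lemma follows from (A3). ∎

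### A.4. Proof of Theorem 1

If $\kappa=0$, then $T=0$. Otherwise take units with $\sigma(\kappa/n)^{1/2}=1$. On each nonzero group, $\xi$ has covariance at most $I$. Adding an independent Gaussian vector and applying Jensen's inequality shows that Lemma A2 holds with $\pm\xi$ in place of $z$.

For $a_j>0$, put $b_j=2^{j/2}/a_j$ and $x_j=es/2^j$. Divide the sets in (3) into classes according to their group and to the integers $j,l\ge0$ for which

$$2^j\le|A|<2^{j+1},\qquad2^lb_j\le|\partial A|<2^{l+1}b_j .$$

For each class and each sign, Lemma A2 and Gaussian concentration give

$$\mathrm{pr}\Big\{\max_A\frac{\pm\xi(A)}{|\partial A|}>(C+u)\Psi\Big\}\le\exp\Big(-\frac{4^lu^2\Psi^2}{4a_j^2}\Big)\le x_j^{-4^lu^2/4}.$$

At most $s/2^{j+1}$ groups contribute to a given $j$. For $u\ge4$, the union bound yields

$$\mathrm{pr}\{T>(C+u)\Psi\}\le\sum_jx_j^{1-u^2/4}\le e^{-u^2/8}\sum_jx_j^{-1}\le e^{-u^2/8}.$$

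Integration proves the bound on $E(T)$. Each ratio $\xi(A)/|\partial A|$ has standard deviation at most $a_{\max}$, so Gaussian concentration gives the tail bound. ∎

### A.5. Proof of Theorem 2

*The profile.* Extend $I(2^j)=I_j$ to $[2^j,2^{j+1}]$ as a constant for a series step and as a multiple of $x$ for a parallel step. Put $I(x)=x$ for $x\le1$ and $I(x)=I_J$ for $x\ge2^J$. Then $I$ is nondecreasing and $I(x)/x$ is nonincreasing. In particular, $I$ is subadditive and $I(x)\le x$.

For a vertex set $U$ of $G_J$, let $\mathrm{vol}(U)$ be the sum of its degrees. We claim that

$$I\{\mathrm{vol}(U)\}\le4|\partial U|\quad\text{whenever }U\text{ omits the source.}\tag{A8}$$

By subadditivity we may assume that $U$ is nonempty and connected. The claim is clear if $|\partial U|\ge I_J$. Otherwise let $j\ge1$ be least with $I_j>|\partial U|$. The set $U$ cannot separate the terminals of any copy of $G_j$. These copies form a connected network, so all their terminals lie outside $U$, and $U$ lies inside one copy. Thus $\mathrm{vol}(U)\le2^{j+1}$ and $I\{\mathrm{vol}(U)\}\le4I_{j-1}\le4|\partial U|$.

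Now let $A$ be a set of at most $q/2$ nodes of $\mathcal H$. Move each cloud entirely to the side containing its majority. If $b'$ edges of $\partial A$ lie within clouds, at most $b'/h$ nodes move. The resulting cut of $G_J$ has at most $|\partial A|-b'+b'/h\le|\partial A|/h$ edges. If $U$ is its side omitting the source, then $|A|\le\mathrm{vol}(U)+|\partial A|/h$. By (A8), $I(|A|)\le5|\partial A|/h$, and hence $a_j\le Ca_j^*$.

For $j<J$, the ends of the edges in a copy of $G_j$ form a set of $2^{j+1}$ nodes with at most $6I_j$ boundary edges. These sets, together with single nodes, show that $a_j\ge ca_j^*$ for all $j\le J$.

*The location term.* Take $\sigma n^{-1/2}=1$, so that $\xi=z-\bar z1$. For $j<J$, the $2^{J-j}$ copies of $G_j$ give disjoint node sets of equal size. The expected maximum of independent normal variables gives $E(T)\ge ca_j^*(J-j)^{1/2}$. Since $a_J^*\le2^{1/2}a_{J-1}^*$,

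$$E(T)\ge c\max_{0\le j\le J}a_j^*\{\log(eq/2^j)\}^{1/2}.\tag{A9}$$

*The sum over scales.* Define monotone sets of edge ends recursively. For $G_0$, the only one consists of the end at the source. At a parallel step, take the union of a monotone set from each copy. At a series step, take either a monotone set of the first copy, or the whole first copy together with a monotone set of the second.

By induction, a monotone set of $G_j$ contains all ends at the source, none at the sink, and all or none at each other vertex. It splits exactly $I_j$ edges.

Let $Z_j\sim N(0,2^{j+1})$ be the sum of $z$ over a copy of $G_j$, and let $W_j$ be the maximum of $z(A)-Z_j/2$ over its monotone sets. Then $E(W_0)=0$, and a parallel step doubles $E(W_j)$. At a series step, with primes marking the two independent copies,

$$W_{j+1}=\max(W_j'-Z_j''/2,\ W_j''+Z_j'/2).$$

Put $P_\pm=W_j\pm Z_j/2-E(W_j)$, both of mean zero. Then

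$$E(W_{j+1})=E(W_j)+\tfrac12E|P_-'-P_+''| .$$

By Jensen's inequality, $E|P_-'-P_+''|$ is at least both $E|P_-|$ and $E|P_+|$. Since $P_+-P_-=Z_j$, it is at least $E|Z_j|/2$. Consequently, for $k\le J$,

$$\frac{E(W_k)}{I_k}\ge\frac1{2\pi^{1/2}}\sum_{j<k:\ I_{j+1}=I_j}a_j^*.\tag{A10}$$

We have $T\ge(W_J-|Z_J|/2)/I_J$ and $E|Z_J|/I_J\le Ca_J^*$. By (A9) and (A10), the sum of $a_j^*$ over series steps is at most $CE(T)$.

A series step multiplies $a_j^*$ by $2^{1/2}$, and a parallel step divides it by $2^{1/2}$. Hence

$$\sum_{j=0}^Ja_j^*\le C\Big(a_0^*+\sum_{j<J:\ I_{j+1}=I_j}a_j^*\Big)\le CE(T).$$

With (A9), this proves the lower bound. The upper bound is Theorem 1. ∎

### A.6. Proof of Proposition 1

Put $L=\lfloor J^{1/2}\rfloor$. Let the first $2L$ steps alternate between series and parallel, and let all later steps be parallel. Then $1\le a_j^*\le2^{1/2}$ for $j\le2L$, and $a_j^*$ decreases geometrically afterwards. Thus $\Psi\le CJ^{1/2}$.

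Let $V_1,\ldots,V_N$, where $N=2^{J-2L}$, be the node sets of the copies of $G_{2L}$. Let $z^{(i)}$ equal $z$ on $V_i$ and zero elsewhere. A monotone set $A\subset V_i$ has at most $4I_{2L}=2^{L+2}$ boundary edges in $\mathcal H$. Therefore

$$z(A)-|A|z(V_i)/q\le2^{L+2}\max_{e\text{ meeting }V_i}|(Qz^{(i)})_e| .$$

By (A10), the maximum of the left side over $A$ has expectation at least $cL2^L$ for large $L$. At most $2^{2L+3}$ edges meet $V_i$. The Gaussian maximal inequality then shows that, for one such edge $e_i$, the variable $(Qz^{(i)})_{e_i}$ has standard deviation at least $cL^{1/2}$.

With independent random signs $\varepsilon_k$, the vector $\sum_k\varepsilon_kz^{(k)}$ has the law of $z$. Jensen's inequality in the signs gives

$$E\|Qz\|_\infty\ge E\max_i\Big|\varepsilon_i\sum_k\varepsilon_k(Qz^{(k)})_{e_i}\Big|\ge E\max_i|(Qz^{(i)})_{e_i}| .$$

The last $N$ variables are independent, so this is at least $c(L\log N)^{1/2}\ge cJ^{3/4}$. ∎

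### A.7. Proof of Theorem 3

By (5), each coordinate of $\hat\beta^{\rm ol}-\beta^0$ has variance at most $\sigma^2/(nc_0)$. Each $\xi_j$ has variance at most $\sigma^2/n$. Since $\tau>\theta_1/c_0$, the union bound shows that

$$\|\hat\beta^{\rm ol}-\beta^0\|_\infty\le\tau/2,\qquad\max_{j\in\mathcal G_0}|\xi_j|\le\theta_1,$$

except with probability at most $K(\delta/p)^2+(p-s)(\delta/p)^8\le\delta$. By Theorem 1, $T\le\theta_2$ except with probability at most $\delta$. When these inequalities hold, each truly nonzero contrast of $\hat\beta^{\rm ol}$ is at least $2\tau$ in absolute value, so Lemma 1 and (A1) apply.

Let $\beta\in\mathcal B$ be a local solution, and put $w=\beta-\hat\beta^{\rm ol}$. Then

$$n^{-1}\|Xw\|^2=\xi^\top w-n^{-1}(Y-X\beta)^\top Xw .$$

Apply (A1) and (2). A contrast with oracle value $u_0$, value $u$ at $\beta$, multiplier $b$ and slope $\theta$ contributes at most

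$$\theta\{1(u_0=0)|u-u_0|-b(u-u_0)\}.$$

This vanishes if $u_0=0$ and $|u|<\tau$, or if $u_0\ne0$ and $|u|\ge\tau$. In the other cases $|u-u_0|\ge\tau$, and the contribution is at most $\theta(u-u_0)^2/\tau$.

The squared edge differences of $w$ sum to at most $2\Delta\|w\|^2$. Hence $c_0\|w\|^2\le\tau^{-1}(\theta_1+2\Delta\theta_2)\|w\|^2$, which forces $w=0$. ∎

### A.8. Proof of Theorem 4

The graph has four components:

1. $\mathcal H$, with coefficient $4\gamma$;
2. a clique of $\Delta+1$ nodes, with one coefficient $2\gamma$ and the others $3\gamma$;
3. an isolated node $j_0$, with coefficient $\gamma$;
4. a path through the remaining nodes, with coefficient zero.

Then $\gamma_{\min}=\gamma$ and $q\le s\le3q\le p/2$. The clique contributes at most $2^{-j/2}\le a_j^*$ to $a_j$. By Theorem 2, $c\Psi^*\le\Psi\le C\Psi^*$.

Take $\sigma n^{-1/2}=1$, and write $y=X^\top Y/n=\beta^0+z$. The criterion and its majorants separate over the components, and the majorants are strictly convex.

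Let $T_{\mathcal H}$ be the threshold of the first component, and let $\sigma_*$ be the largest standard deviation of its ratios. Put $u=\{2\log(4/\delta)\}^{1/2}$. If $E(T_{\mathcal H})\ge2u\sigma_*$, concentration gives $T_{\mathcal H}\ge E(T_{\mathcal H})/2$ with probability at least $1-\delta/4$. Otherwise, the ratio of largest variance gives $T_{\mathcal H}\ge\delta\sigma_*/4$ with at least that probability.

By Theorem 2, in both cases $T_{\mathcal H}\ge\eta$ with probability at least $1-\delta/4$, where $\eta=c'_\delta\Psi$ for some $c'_\delta>0$. Since $\Psi\ge cJ^{1/2}$, for $J\ge J_\delta$ the following all hold with probability at least $1-\delta$:

$$T_{\mathcal H}\ge\eta,\qquad\max_{j\in\mathcal G_0}|z_j|\ge(\log p)^{1/2},\qquad|z_{j_0}|\le\tfrac14(\log p)^{1/2},\qquad\max_{j\in\rm clique}|z_j|\le\tfrac14\Delta\eta .$$

Choose $c_\delta$ so that $\gamma\le\max\{(\log p)^{1/2}/4,\ \Delta\eta/2\}$. On this event, fix any tuning.

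If no local solution has the true grouping, both assertions are immediate. Suppose that one does. Its multipliers $b_j$ are equal throughout $\mathcal H$, so centring (2) there and summing over subsets gives $\theta_2\ge T_{\mathcal H}\ge\eta$. On the path, (2) gives $\theta_1+2\theta_2\ge(\log p)^{1/2}$.

First suppose that $\gamma\le\Delta\theta_2/2$. The range of $y$ on the clique is then at most $\Delta\theta_2$. If an iterate is constant on the clique, its majorant penalizes every clique edge and gives all clique nodes the same weight. The mean of $y$ on the clique, soft-thresholded at that weight, satisfies the optimality conditions with

$$\theta_2b_{jj'}=(y_j-y_{j'})/(\Delta+1).$$

Thus every iterate from zero is constant on the clique, and the final grouping is incorrect.

Next suppose that $\gamma>\Delta\theta_2/2$. Then $\gamma>\Delta\eta/2$, so $\gamma\le(\log p)^{1/2}/4$. Also $2\theta_2<\gamma$, since $\Delta\ge4$. Hence $\theta_1\ge3(\log p)^{1/2}/4\ge|y_{j_0}|$, and every iterate from zero vanishes at $j_0$. This proves (A).

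For (B), start from the local solution with the true grouping. Replace its values on the clique in the first case, or at $j_0$ in the second, by those of the final iterate. By separability the result is a local solution. Its grouping is incorrect, and neither its number of nonzero entries nor its number of groups has increased. ∎

## REFERENCES

ASADI, A. R., ABBE, E. & VERDÚ, S. (2018). Chaining mutual information and tightening generalization bounds. *Adv. Neural Info. Proces. Syst.* **31**.

BAUDIER, F., GARTLAND, C. & SCHLUMPRECHT, T. (2023). $L_1$-distortion of Wasserstein metrics: A tale of two distortions. *Trans. Am. Math. Soc.* B **10**, 1077–118.

BOLLOBÁS, B. (1988). The isoperimetric number of random regular graphs. *Eur. J. Combin.* **9**, 241–4.

CHALKER, J. T. (1983). On the lower critical dimensionality of the Ising model in a random field. *J. Phys.* C **16**, 6615–22.

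CHAN, T. F. & ESEDOGLU, S. (2005). Aspects of total variation regularized $L^1$ function approximation. *SIAM J. Appl. Math.* **65**, 1817–37.

DING, J. & WIRTH, M. (2023). Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Math. J.* **172**, 1781–811.

ELDAN, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23**, 532–69.

FAN, Z. & GUAN, L. (2018). Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Ann. Statist.* **46**, 3217–45.

FISHER, D. S., FRÖHLICH, J. & SPENCER, T. (1984). The Ising model in a random magnetic field. *J. Statist. Phys.* **34**, 863–70.

HÜTTER, J.-C. & RIGOLLET, P. (2016). Optimal rates for total variation denoising. *Proc. Mach. Learn. Res.* **49**, 1115–46.

LEIGHTON, T. & RAO, S. (1999). Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. Assoc. Comp. Mach.* **46**, 787–832.

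LEIGHTON, T. & SHOR, P. (1989). Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* **9**, 161–87.

LIN, J.-H. & VITTER, J. S. (1992). Approximation algorithms for geometric median problems. *Info. Proces. Lett.* **44**, 245–9.

LOH, P.-L. & WAINWRIGHT, M. J. (2015). Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. *J. Mach. Learn. Res.* **16**, 559–616.

RÄCKE, H. (2008). Optimal hierarchical decompositions for congestion minimization in networks. In *Proc. 40th ACM Symp. Theory of Computing*, 255–64.

SHEN, X., HUANG, H.-C. & PAN, W. (2012). Simultaneous supervised clustering and feature selection over a graph. *Biometrika* **99**, 899–914.

YU, Y., MADRID PADILLA, O. H. & RINALDO, A. (2022). Optimal partition recovery in general graphs. *Proc. Mach. Learn. Res.* **151**.

ZADIK, I. (2026). A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint.

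ZHANG, C.-H. & ZHANG, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* **27**, 576–93.

ZHU, Y., SHEN, X. & PAN, W. (2013). Simultaneous grouping pursuit and feature selection over an undirected graph. *J. Am. Statist. Assoc.* **108**, 713–25.
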